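# Target-Independent Acceleration of Constrained Sampling: The Exceptional Dimensions Three and Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflected Langevin dynamics on a convex body in $\mathbb R^d$ can be accelerated by a divergence-free skew-symmetric field $J$ that annihilates the normal on the boundary. Wang, Tu, Wang and Zhu built such fields from the constraint alone. They asked how much variance reduction can be guaranteed and which field is optimal. We answer both questions for log-concave targets in the large-sample regime where the constraint is active. Among fields of norm at most $A$, the best speed-up that holds for all targets and all non-degenerate observables is $1+A^2$ if $d=3$ or $d=7$, and exactly $1$ in every other dimension. The same values govern the large deviation rate functions near the mode. The optimal fields are cross products, and the obstruction is the absence of almost complex structures on spheres. We find the exact number of directions that must be lost, with and without the boundary condition. Fields tuned to the sample size, however rapidly they oscillate, still cannot reach $1+A^2$ outside dimensions three and seven. Two chains with an explicit coupling reach it in every dimension.

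## 1. Introduction

Constrained sampling is the task of simulating a distribution

$$\mu(dx)\propto e^{-f(x)}\,dx,\qquad x\in K,$$

on a compact convex set $K\subset\mathbb R^d$. A typical example is a Bayesian posterior under a norm constraint. Projected Langevin Monte Carlo (Bubeck et al., 2018) does this by discretizing *reflected Langevin dynamics* (RLD).

Without constraints, a non-reversible drift improves the spectral gap, the asymptotic variance and the large deviation rate function (Hwang et al., 2005, 2015; Rey-Bellet and Spiliopoulos, 2015). Du et al. (2025) brought this idea to constrained sampling through *skew-reflected non-reversible Langevin dynamics* (SRNLD):

$$dX_t=-(I+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t-\mathbf n^J(X_t)\,L(dt).\tag{1.1}$$

Here $J$ is skew-symmetric and divergence-free, $\mathbf n$ is the outward unit normal, $\mathbf n^J$ is the unit vector along $(I+J)\mathbf n$, and $L$ is the boundary local time. The case $J=0$ is RLD.

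Wang et al. (2025) proposed the design rule $J\mathbf n=0$ on $\partial K$, which makes the reflection normal. They proved a large deviation principle, and showed that $J$ can only increase the rate function and decrease the asymptotic variance $\sigma^2_{g,J}$ of an observable $g$. Their fields depend on $K$ but not on $f$: a cross product when $d=3$, and $3\times3$ cross-product blocks when $d>3$. They left open an explicit lower bound on the gain and the optimal choice of $J$.

Later work keeps these blocks. Ali, Wang, Wang and Zhu (2026) use them for anchored dynamics, and observe that the design rule forces $J=0$ when $d=2$. Explicit gains are known for unconstrained Gaussian targets with constant $J$ (Lelièvre et al., 2013; Duncan et al., 2016; Ni et al., 2026). In that setting, Xu (2026) notes that all linear observables can be improved only in *even* dimensions. Ali, Dong and Wang (2026) compute an explicit spectral gain in a two-dimensional quadratic model of penalized dynamics. We know of no earlier result on what a single field can guarantee across constrained targets.

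We study this question for $f=\beta V$, where $\beta$ is the sample size and the convex function $V$ has its constrained minimum on $\partial K$. This is the regime in which the constraint matters, and it is that of the linear regression experiment of Wang et al. (2025). A field of norm at most $A$ cannot divide a variance by more than $1+A^2$. Our main result is that, under the design rule,

$$\max_{J}\ \inf_{V,g}\ \lim_{\beta\to\infty}\frac{\sigma^2_{g,0}}{\sigma^2_{g,J}}=\begin{cases}1+A^2,&d\in\{3,7\},\\[2pt]1,&\text{otherwise.}\end{cases}\tag{1.2}$$

More precisely, define the *defect* by the following table.

| | $d=3,7$ | $d$ even | other odd $d$ |
|---|---|---|---|
| $k_d$ (with $J\mathbf n=0$) | 0 | 1 | 2 |
| $k_d^{\rm ob}$ (oblique reflection allowed) | 0 | 0 | 1 |

Every field has a target for which this many tangential directions gain nothing. One explicit field gives the full factor $1+A^2$ in all but this many tangential directions, for every target.

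There are three issues to resolve.

1. **Two scales.** The target has width $\beta^{-1/2}$ along the boundary and $\beta^{-1}$ across it. An approximate integration-by-parts identity lets us avoid a boundary-layer expansion.
2. **Global design.** The mode may be anywhere on $\partial K$, so $J$ must be non-degenerate on every tangent space. This is a topological condition.
3. **Hidden degeneracy.** A field that depends on $\beta$ could confine its degeneracy to a set too small for the target to see. A rigidity estimate shows that a fixed fraction of the gain is lost even then.

Section 2 computes the limiting variance and rate function (Theorem 1), proves (1.2) (Theorem 2), treats fields that depend on $\beta$ (Theorem 3), and removes the obstruction with two chains (Theorem 4). Section 3 applies the results to existing designs, and Section 4 concludes. Technical lemmas are proved in Appendix A.

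## 2. Main Results

We write $|\cdot|$ for the Euclidean and operator norms. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, with summation over the entries of vectors and matrices. Put $m=d-1$.

**Assumption 1 (Domain).** We have $d\ge2$, and $K$ is compact and convex with non-empty interior and $C^\infty$ boundary.

Fix $\rho\in C^\infty(K)$ with $\rho=0$ and $\nabla\rho=\mathbf n$ on $\partial K$, and $|\nabla\rho|\le1$ on $K$. Such a function is constructed in Section 2.1. On the unit ball one can take $\rho=(|x|^2-1)/2$. Set $\mathbf n=\nabla\rho$ and $P=I-\mathbf n\mathbf n^\top$ throughout $K$. For $z\in\partial K$, let $T_z=\mathbf n(z)^\perp$.

**Assumption 2 (Skew field).** The field $J\in C^{1,\alpha}(K)$ is skew-symmetric, $\nabla\cdot J=0$, and $\sup_K|J|\le A$. These fields form the class $\mathcal J^{\rm ob}(A)$. Those that also satisfy $J\mathbf n=0$ on $\partial K$ form the class $\mathcal J(A)$.

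**Assumption 3 (Active constraint).** We have $f=\beta V$ with $\beta\ge1$ and $V\in C^\infty(K)$ convex. There are $z\in\partial K$ and $r>0$ with $\nabla V(z)=-r\,\mathbf n(z)$, and

$$H:=P(z)\big(\nabla^2V(z)+r\nabla^2\rho(z)\big)\big|_{T_z}$$

is positive definite. The observable $g\in C^2(K)$ is non-degenerate, meaning that

$$w:=H^{-1}P(z)\nabla g(z)\ne0 .$$

We call $z$ the mode, and normalize $V(z)=g(z)=0$.

The class $\mathcal J(A)$ is that of Wang et al. (2025) with a bound on the amplitude. Every $z\in\partial K$ is the mode of some target, for instance the Gaussian $V=\frac12|x-z-\mathbf n(z)|^2-\frac12$. For a given $V$, every $w\in T_z\setminus\{0\}$ comes from a linear observable, namely $g=Hw\cdot(x-z)$.

### 2.1 Construction of $J(x)$ and the Topological Obstruction

**Proposition 1 (Optimal fields).** *There is a smooth $J\in\mathcal J(A)$ such that, at every $z\in\partial K$, $J(z)^2=-A^2I$ on a subspace of $T_z$ of codimension at most $k_d$. The same holds in $\mathcal J^{\rm ob}(A)$ with $k_d^{\rm ob}$.*

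*Proof.* Let $\delta=\operatorname{dist}(\cdot,\partial K)$, which is smooth near $\partial K$. Choose $\zeta\in C^\infty[0,\infty)$ vanishing at $0$ and on $[1,\infty)$, with $\zeta'(s)=1-s$ near $0$ and $|\zeta'(s)|<1$ for $s>0$. Then $|\zeta|\le C(1-|\zeta'|)$. For small $\varepsilon$, the function $-\varepsilon\zeta(\delta/\varepsilon)$ is a valid choice of $\rho$.

*Dimensions three and seven.* The imaginary quaternions and octonions provide a bilinear product on $\mathbb R^d$ for which $(a\times b)\cdot c$ is alternating and $|a\times b|^2=|a|^2|b|^2-(a\cdot b)^2$ (Brown and Gray, 1967). Define

$$J(x)u=A\,\nabla\rho(x)\times u.\tag{2.1}$$

This field is skew-symmetric. Its divergence is the contraction of an alternating tensor with $\nabla^2\rho$, which vanishes. Moreover $-J^2=A^2(|\mathbf n|^2I-\mathbf n\mathbf n^\top)$. Hence $J\in\mathcal J(A)$ and $J(z)^2=-A^2I$ on $T_z$.

*Other dimensions.* Let $Q$ be a constant skew-symmetric matrix with $Q^2=-I$ if $d$ is even, and $Q^2=-I+e_de_d^\top$ if $d$ is odd. The constant field $AQ$ settles the oblique case.

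For $\mathcal J(A)$, let $Y=\varepsilon\zeta(\delta/\varepsilon)\nabla\delta$, with Jacobian $(\nabla Y)_{ik}=\partial_kY_i$, and put

$$J=A\big[(\nabla\cdot Y)Q-(\nabla Y)Q-Q(\nabla Y)^\top\big].\tag{2.2}$$

This field is skew-symmetric. Summing over repeated indices,

$$A^{-1}\partial_jJ_{ij}=Q_{ij}\partial_j(\nabla\cdot Y)-Q_{kj}\partial_j\partial_kY_i-Q_{ik}\partial_k(\nabla\cdot Y)=0 .$$

With $P_\delta=I-\nabla\delta\nabla\delta^\top$, expanding (2.2) gives

$$J/A=\zeta'\,P_\delta QP_\delta+\varepsilon\zeta\,\big((\Delta\delta)Q-\nabla^2\delta\,Q-Q\nabla^2\delta\big).$$

Thus $|J|\le A(|\zeta'|+C\varepsilon|\zeta|)\le A$ for small $\varepsilon$. On $\partial K$ we have $J=A\,PQP$, so $J\mathbf n=0$.

Finally, take the subspace $\{\mathbf n,Q\mathbf n\}^\perp$ if $d$ is even, and $\{\mathbf n,Q\mathbf n,e_d\}^\perp$ if $d$ is odd. It is $Q$-invariant, and $Q^2=-I$ on it. Its codimension in $T_z$ is at most $k_d$. ∎

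For $d=3$, (2.1) is the construction of Wang et al. (2025). For $d=7$, its boundary value is a multiple of Calabi's (1958) almost complex structure on a hypersurface of $\mathbb R^7$.

The converse rests on the theorem of Borel and Serre (1953): *for $m\ge1$, the tangent bundle of $S^m$ has a continuous endomorphism with square $-I$ only if $m=2$ or $m=6$.*

**Lemma 1.** *Let $z\mapsto N(z)$ be a continuous map from $\partial K$ to the skew-symmetric matrices. At some $z$, the kernel of $P(z)N(z)|_{T_z}$ has dimension at least $k_d$.*

*Proof.* See Appendix A.1. ∎

**Proposition 2 (Unavoidable kernel).** *For every $J\in\mathcal J(A)$ there is $z\in\partial K$ with $\dim(T_z\cap\ker J(z))\ge k_d$. The same holds in $\mathcal J^{\rm ob}(A)$ with $k_d^{\rm ob}$.*

*Proof.* Apply Lemma 1 to $J$. If $J\mathbf n=0$, then $PJ=J$ on $\partial K$, which gives the first claim. In general, $J(z)$ maps the kernel in Lemma 1 into the line $\mathbb R\,\mathbf n(z)$. It therefore vanishes on a subspace of dimension at least $\max(k_d-1,0)=k_d^{\rm ob}$. ∎

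### 2.2 Preliminaries: Concentration and the Poisson Equation

The generator of (1.1) is $\mathcal L_Ju=\Delta u-\nabla f\cdot(I-J)\nabla u$, with boundary condition $\mathbf n\cdot(I-J)\nabla u=0$. Since $\nabla\cdot(J\nabla u)=0$, integration by parts gives

$$-\langle\mathcal L_Ju,h\rangle=\mathcal E_J(u,h):=\int\nabla h\cdot(I-J)\nabla u\,d\mu,\qquad\mathcal E_J(u,u)=\|\nabla u\|^2 .$$

By the Lax–Milgram theorem there is a unique centered $\phi_J\in H^1(K)$ with

$$\mathcal E_J(\phi_J,u)=\beta\operatorname{Cov}_\mu(g,u)\qquad\text{for all }u\in H^1(K).\tag{2.3}$$

Thus $\phi_J/\beta$ solves the Poisson equation for $g-\mu(g)$. The usual formula for the asymptotic variance (Bhattacharya, 1982; Wang et al., 2025, Lemma 6) reads

$$\sigma^2_{g,J}=2\beta^{-2}\|\nabla\phi_J\|^2 .$$

We call $R_\beta(J;V,g)=\sigma^2_{g,0}/\sigma^2_{g,J}$ the *speed-up*. Positive constants $c,C$ may depend on $K,V,g$. They never depend on $\beta$, and they depend on $J$ only where stated.

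**Lemma 2 (Concentration).** *For all integers $k\ge1$ and all $u\in H^1(K)$:*

- *(a) $V(x)\ge c\,(|x-z|^2+\operatorname{dist}(x,\partial K))$ on $K$;*
- *(b) $\int(\beta V)^k\,d\mu\le d(d+1)\cdots(d+k-1)$, and hence $\|x-z\|\le C\beta^{-1/2}$;*
- *(c) $\operatorname{Var}_\mu(u)\le C\beta^{-1}\|\nabla u\|^2$;*
- *(d) $\beta^2\int Vu^2\,d\mu\le C(\beta\|u\|^2+\|\nabla u\|^2)$.*

*Proof.* See Appendix A.2. ∎

**Lemma 3 (Approximate integration by parts).** *Let $F$ be a $C^1$ vector field with $F\cdot\mathbf n=0$ on $\partial K$ and $F(z)=w$. Then, for a constant $C_F$ that also depends on $F$,*

$$|F\cdot\nabla V-g|\le C_FV\quad\text{on }K.\tag{2.4}$$

*Moreover, for every $u\in H^1(K)$,*

$$\Big|\beta\operatorname{Cov}_\mu(g,u)-\int w\cdot\nabla u\,d\mu\Big|\le C\beta^{-1/2}\|\nabla u\|.\tag{2.5}$$

*Proof.* See Appendix A.3. ∎

The next lemma is a form of the standard sector estimate for non-symmetric Dirichlet forms. Let $\Pi$ be the orthogonal projection of $L^2(\mu;\mathbb R^d)$ onto $\{\nabla u:u\in H^1(K)\}$.

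**Lemma 4 (Largest possible speed-up).**

$$R_\beta\le1+\frac{\|\Pi(J\nabla\phi_0)\|^2}{\|\nabla\phi_0\|^2}\le1+A^2 .$$

*Proof.* See Appendix A.4. ∎

### 2.3 Asymptotic Variance and Rate Function for Large Samples

For $J\in\mathcal J(A)$, Wang et al. (2025, Theorem 1 and Proposition 1) prove a large deviation principle for the empirical measure. Its rate function is

$$I_J(\nu)=\sup_\varphi\Big\{-\int(\mathcal L_J\varphi+|\nabla\varphi|^2)\,d\nu\Big\},\tag{2.6}$$

where $\varphi\in C^{2,\alpha}(K)$ satisfies the Neumann condition. The time average of $g$ then has rate function $I_{g,J}(l)=\inf\{I_J(\nu):\nu(g)=l\}$.

**Theorem 1 (Large-sample formulas).** *Let $J\in\mathcal J^{\rm ob}(A)$ have Lipschitz constant $\Lambda$, and put $p=(I-J(z))^{-1}w$.*

*(a) The asymptotic variance satisfies*

$$\Big|\frac{\beta\sigma_{g,J}}{\sqrt2}-|p|\Big|\le\|\nabla\phi_J-p\|\le C(1+\Lambda)\beta^{-1/2}.$$

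*(b) Suppose $J\in\mathcal J(A)$, and put $\epsilon=|l|+(\beta|l|)^{-1}$. For all sufficiently small $\epsilon$, with constants that may depend on $J$,*

$$I_{g,J}(l)=\frac{\beta^2l^2}{4|p|^2}\,\big(1+O(\epsilon)\big).$$

The leading term in (a) has the form known for an unconstrained Gaussian with constant $J$ (Duncan et al., 2016; Ni et al., 2026). The constraint confines $w$ to $T_z$ and adds the curvature of $\partial K$ to $H$.

*Proof.* (a) Let $e=\phi_J-p\cdot x$. Since $(I-J)p=w-(J-J(z))p$, equation (2.3) gives

$$\|\nabla e\|^2=\mathcal E_J(e,e)=\beta\operatorname{Cov}_\mu(g,e)-\int w\cdot\nabla e\,d\mu+\int\nabla e\cdot(J-J(z))p\,d\mu .$$

By (2.5), Lemma 2(b) and $|p|\le|w|$, the right side is at most $C(1+\Lambda)\beta^{-1/2}\|\nabla e\|$. This proves the second inequality. The first is the triangle inequality.

(b) We use repeatedly that $l^2+\beta^{-1}=|l|\epsilon\le\epsilon^2$.

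*Step 1: localization.* Let $h=\beta^2V/C$, with $C$ from Lemma 2(d). Let $u>0$ be the principal Neumann eigenfunction, so that $(\mathcal L_J+h)u=\lambda u$. Then

$$\lambda\|u\|^2=\int hu^2\,d\mu-\|\nabla u\|^2\le\beta\|u\|^2 .$$

Taking $\varphi=\log u$ in (2.6) gives $I_J(\nu)\ge\nu(h)-\beta$. That is,

$$\nu(V)\le C\big(\beta^{-1}+\beta^{-2}I_J(\nu)\big).\tag{2.7}$$

*Step 2: upper bound.* Put $q=(I+J(z))^{-1}p$, so that $w\cdot q=|p|^2$. Let $\nu_s\propto e^{\beta s\,q\cdot x}\mu$ for $|s|\le1$. For Neumann $\varphi$,

$$-\int\mathcal L_J\varphi\,d\nu_s=\beta s\int(I+J)q\cdot\nabla\varphi\,d\nu_s .$$

Completing the square in (2.6) gives

$$I_J(\nu_s)\le\frac{\beta^2s^2}4\int|(I+J)q|^2\,d\nu_s .\tag{2.8}$$

In particular $I_J(\nu_s)\le C\beta^2s^2$, so (2.7) gives $\nu_s(V)\le C(s^2+\beta^{-1})$. By Lemma 2(a), the integral in (2.8) is $|p|^2+O((s^2+\beta^{-1})^{1/2})$.

The field $F=Pw$ is tangent to $\partial K$, so

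$$\int F\cdot(\nabla V-sq)\,d\nu_s=\beta^{-1}\int\nabla\cdot F\,d\nu_s .$$

With (2.4), this gives $\nu_s(g)=s|p|^2+O(s^2+\beta^{-1})$. By the intermediate value theorem, $\nu_s(g)=l$ for some $s=l|p|^{-2}(1+O(\epsilon))$. Now (2.8) is the required upper bound.

*Step 3: lower bound.* By Step 2 we need only consider $\nu$ with $\nu(g)=l$ and $I_J(\nu)\le C\beta^2l^2$. For these, (2.7) gives $\nu(V)\le C|l|\epsilon$.

Since $J(z)\mathbf n(z)=0$, we have $p\in T_z$. The function $\varphi=p\cdot x-\rho\,(p\cdot\nabla\rho)$ has gradient $Pp$ on $\partial K$. It therefore satisfies the Neumann condition, and $\nabla\varphi(z)=p$. The field $F=(I-J)\nabla\varphi$ is tangent to $\partial K$ and has $F(z)=w$.

Since $-\mathcal L_J\varphi=\beta F\cdot\nabla V-\Delta\varphi$, estimate (2.4) and Lemma 2(a) give

$$-\int\mathcal L_J\varphi\,d\nu=\beta l\,(1+O(\epsilon)),\qquad\int|\nabla\varphi|^2\,d\nu=|p|^2+O(\epsilon).$$

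Optimizing (2.6) over real multiples of $\varphi$ gives the lower bound. ∎

### 2.4 The Minimax Speed-Up

By Theorem 1(a),

$$R_\infty(J;V,g):=\lim_{\beta\to\infty}R_\beta(J;V,g)=\frac{|w|^2}{w\cdot(I-J(z)^2)^{-1}w}.\tag{2.9}$$

For $J\in\mathcal J(A)$, this is also the limit of $I_{g,J}(l)/I_{g,0}(l)$ as $l\to0$ with $\beta|l|\to\infty$.

**Theorem 2 (Dimensions three and seven).** *Let $A>0$, and let $(V,g)$ range over the pairs in Assumption 3.*

*(a) For every $J\in\mathcal J(A)$ there is $z\in\partial K$ with the following property. For every $V$ with mode $z$, there is a $k_d$-dimensional space of linear observables whose nonzero elements have $R_\infty=1$.*

*(b) For the field of Proposition 1 and every $V$, we have $R_\infty=1+A^2$ for all nonzero $w$ in a subspace of $T_z$ of codimension at most $k_d$.*

*(c) Statements (a) and (b) hold in $\mathcal J^{\rm ob}(A)$ with $k_d^{\rm ob}$ in place of $k_d$.*

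*In particular, (1.2) holds over $\mathcal J(A)$. Over $\mathcal J^{\rm ob}(A)$, the minimax value is $1+A^2$ if $d$ is even or $d\in\{3,7\}$, and is $1$ otherwise.*

*Proof.* The matrix $-J(z)^2=J(z)^\top J(z)$ has spectrum in $[0,A^2]$. By (2.9), $R_\infty$ lies in $[1,1+A^2]$. It equals $1$ when $J(z)w=0$, and it equals $1+A^2$ when $J(z)^2w=-A^2w$. Propositions 1 and 2 now give (a)–(c), with $g=Hw\cdot(x-z)$ in (a). The minimax values follow because every boundary point is the mode of some target. ∎

**Remark 1 (Estimating the mean).** Restrict to targets with $H$ a multiple of the identity, and sum the variances of $m$ orthonormal tangential coordinates. By Theorem 2, the minimax limiting speed-up for this sum over $\mathcal J(A)$ is exactly

$$\frac{m(1+A^2)}{m+k_dA^2}.$$

As $A\to\infty$, this is unbounded for $d=3,7$, and tends to $(d-1)/k_d$ otherwise.

### 2.5 Fields That Depend on the Sample Size

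Theorem 2 fixes $J$ before $\beta$ grows. We now allow $J$ to depend arbitrarily on $\beta$, and test it on one compact family of truncated Gaussians.

Put $M=10^3d^4$, and fix $r>0$ with $r|\nabla^2\rho|\le\frac12$ on $\partial K$. For $z\in\partial K$, define

$$y=P(z)(x-z),\qquad t=-\mathbf n(z)\cdot(x-z),\qquad V_z(x)=\tfrac12|y|^2+\tfrac M2t^2+rt .$$

This potential satisfies Assumption 3 with mode $z$ and $\frac12I\le H\le\frac32I$. Let

$$S_\beta(J)=\inf\big\{R_\beta\big(J;V_z,\,a\cdot(x-z)\big):\ z\in\partial K,\ a\in T_z\setminus\{0\}\big\}.$$

**Theorem 3 (No tuning restores the full gain).** *Consider either $\mathcal J(A)$ or $\mathcal J^{\rm ob}(A)$.*

*(a) If the defect of the class is zero, the field of Proposition 1 satisfies $S_\beta(J)\to1+A^2$ as $\beta\to\infty$.*

*(b) If the defect is positive, there are $C$ and $\beta_0$, independent of $A$ and $J$, such that for all $\beta\ge\beta_0$ and all $J$ in the class,*

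$$S_\beta(J)\le1+\min\Big\{\frac{C(A^2+\Lambda^2)}{\beta},\ \Big(1-\frac1{10^5d^4}\Big)A^2\Big\},$$

*where $\Lambda$ is the Lipschitz constant of $J$.*

At fixed amplitude, the first bound shows that any uniform gain requires a Lipschitz constant of order at least $\sqrt\beta$. The second bound holds whatever the Lipschitz constant.

The proof of the second bound applies the topological obstruction to local averages of $J$, in the spirit of Brezis and Nirenberg (1995). It then uses a boundary version of the weighted Korn inequality (compare Carrapatoso et al., 2022). We also need the following inequality of Cordero-Erausquin et al. (2004). *If $\gamma$ is the standard Gaussian measure conditioned on a convex body, then*

$$\int u^2\,d\gamma\le\frac12\int|\nabla u|^2\,d\gamma\qquad\text{whenever }\int u\,d\gamma=0\text{ and }\int\nabla u\,d\gamma=0.\tag{2.10}$$

*Proof.* Convexity of $K$ gives $t\ge\operatorname{dist}(x,\partial K)$, so $V_z\ge\frac12|x-z|^2+r\operatorname{dist}(x,\partial K)$. The derivatives of $V_z$ are bounded uniformly in $z$. Hence the constants in Lemmas 2 and 3 and Theorem 1(a) are uniform over $z$ and over linear observables with $|w|=1$. Part (a) follows.

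*Step 1: reduction.* Theorem 1(a) with $J=0$ gives $\|\nabla\phi_0-w\|\le C\beta^{-1/2}$. By Lemma 4, for every $z$ and every unit $w\in T_z$,

$$S_\beta(J)\le1+\big(\|\Pi(Jw)\|+CA\beta^{-1/2}\big)^2,\tag{2.11}$$

where $\mu=\mu_z\propto e^{-\beta V_z}$. Proposition 2 provides $z$ and $w$ with $J(z)w=0$. For this choice $\|Jw\|\le C\Lambda\beta^{-1/2}$, which proves the first bound.

For the second bound, it suffices by (2.11) and linearity to take $A=1$ and find $z$ and a unit $w\in T_z$ with

$$\|\Pi(Jw)\|^2\le1-2\cdot10^{-5}d^{-4}.\tag{2.12}$$

Below, $o(1)$ tends to zero as $\beta\to\infty$, uniformly in $J$ and $z$.

*Step 2: averaging.* The map $z\mapsto\int J\,d\mu_z$ is continuous. By Lemma 1, we can fix $z$ so that $\bar J=\int J\,d\mu_z$ satisfies $\operatorname{rank}(P(z)\bar JP(z))\le m-1$. Use orthonormal coordinates $x=(y,t)$ centered at $z$, with $e_1,\dots,e_m\in T_z$ and $e_d=-\mathbf n(z)$. The indices $i,j$ run from $1$ to $m$.

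Constant vector fields are gradients, so we can write

$$\Pi(Je_i)=\bar Je_i+\nabla u_i,\qquad\int u_i\,d\mu=0,\qquad\int\nabla u_i\,d\mu=0 .$$

Define $\theta\ge0$, $E$, the $m\times m$ matrix field $U$ and the vector field $v$ by

$$\theta^2=m-\sum_i\|\Pi(Je_i)\|^2,\qquad E=\sum_i\|\nabla u_i\|^2,\qquad U_{ji}=\partial_ju_i,\qquad v_i=J_{di}.$$

Our aim is a lower bound on $\theta$. Note that $E=\sum_i\langle Je_i,\nabla u_i\rangle$ and $E\le m$.

Put $\bar v=\int v\,d\mu$. The rank condition and $|\bar J|\le1$ give $\sum_i|\bar Je_i|^2\le m-1+|\bar v|^2$. Since $m-\theta^2=\sum_i|\bar Je_i|^2+E$,

$$1\le\theta^2+|\bar v|^2+E.\tag{2.13}$$

Also, with $\xi_i=Je_i-\Pi(Je_i)$,

$$\nabla u_i=(J-\bar J)e_i-\xi_i,\qquad\sum_i\|\xi_i\|^2\le\theta^2.\tag{2.14}$$

As $J-\bar J$ is skew-symmetric, the symmetric part of $U$ satisfies $\|U^{\rm sym}\|\le\theta$.

*Step 3: a Korn estimate.* We claim that

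$$\|U\|\le30\,\theta+7\sqrt{m/M}+o(1).\tag{2.15}$$

Let $D_i=(P(x)e_i)\cdot\nabla$, and put $\hat U_{ji}=D_ju_i$. Since $|P(z)(I-P(x))|\le\min(1,C|x|)$, (2.14) and Lemma 2(b) give

$$\|\hat U-U\|\le\theta+o(1),\qquad\|\hat U^{\rm sym}\|\le2\theta+o(1).$$

Each $D_i$ is tangent to $\partial K$. Its adjoint in $L^2(\mu)$ is therefore $D_i^*=-D_i+b_i$, where $b_i=\beta D_iV_z-\nabla\cdot(Pe_i)$. The commutator is $[D_j,D_i^*]=[D_i,D_j]+(D_jb_i)$. Expanding $\|\sum_iD_i^*u_i\|^2\ge0$ yields

$$-\langle\hat U,\hat U^\top\rangle\le\sum_{i,j}\big\langle[D_i,D_j]u_i+(D_jb_i)u_i,\ u_j\big\rangle .\tag{2.16}$$

This holds first for smooth $u_i$. It involves only first derivatives, so it extends to $H^1$ by density.

By Lemma 2, $\|u_i\|\le C\beta^{-1/2}$ and $\||x|u_i\|\le C\beta^{-1}$. The operators $[D_i,D_j]$ are of first order with bounded coefficients, so they contribute $O(\beta^{-1/2})$ to (2.16). Identity (A.2) of the appendix gives $D_jD_iV_z(z)=H_{ij}$. Hence $|D_jb_i-\beta H_{ij}|\le C(1+\beta|x|)$, and this error also contributes $O(\beta^{-1/2})$. Therefore

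$$-\langle\hat U,\hat U^\top\rangle\le\tfrac32\beta\sum_i\|u_i\|^2+o(1)\le\tfrac34\big(\|U\|^2+m/M\big)+o(1).$$

The last inequality is (2.10) in the variables $\sqrt\beta\,y$ and $\sqrt{\beta M}\,(t+r/M)$.

Now use $\|\hat U\|^2=2\|\hat U^{\rm sym}\|^2-\langle\hat U,\hat U^\top\rangle$ and take square roots:

$$\|U\|\le(1+2\sqrt2)\,\theta+\tfrac{\sqrt3}2\big(\|U\|+\sqrt{m/M}\big)+o(1).$$

Rearranging proves (2.15).

*Step 4: the normal component.* With $C_d=2(d+1)\sqrt m$, we claim that

$$|\bar v|^2+E\le C_d\,(\|U\|+\theta)+o(1).\tag{2.17}$$

Suppose first that $d$ is odd. Then $J(x)$ has rank at most $m$, so $\sum_i|Je_i|^2+|v|^2\le m$ pointwise. It follows that $\|v\|\le\theta$. Since $|v|\le1$, we get $|\bar v|^2\le\theta$. Splitting $Je_i\cdot\nabla u_i$ into tangential and normal parts gives

$$E\le\sqrt m\,\|U\|+\|v\|\sqrt E\le\sqrt m\,(\|U\|+\theta).$$

This proves (2.17) for odd $d$.

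Suppose now that $d$ is even. The defect is positive, so the class is $\mathcal J(1)$. Thus $F=Je_i$ is divergence-free and tangent to $\partial K$, and $|F|\le1$. Write $F=(F',F_d)$.

In a cylinder around $z$ whose size is independent of $z$, the set $K$ is $\{t\ge\omega(y)\}$ with $\omega\ge0$ smooth. There, put

$$\Omega(y,t)=\int_{\omega(y)}^tF'(y,s)\,ds .$$

Then $|\Omega|\le t$, $\partial_t\Omega=F'$, and $\Omega=0$ on $\partial K$. Also $\nabla_y\cdot\Omega=-F_d$, because $\nabla\cdot F=0$ and $F_d=F'\cdot\nabla\omega$ on $\partial K$.

Let $0\le\chi\le1$ be a fixed smooth cutoff, supported in the cylinder and equal to $1$ near $z$. The field $G=e^{-f}\chi\Omega$ vanishes on $\partial K$. Integration by parts gives, for smooth $u$,

$$\int_K\big(\partial_tG\cdot\nabla_yu-(\nabla_y\cdot G)\,\partial_tu\big)\,dx=0 .$$

Expand the derivatives of $G$. The terms containing $1-\chi$ or $|\nabla\chi||\Omega|$ are bounded by $CV_z|\nabla u|$, so

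$$\langle F,\nabla u\rangle=\int\chi\,\big[(\partial_tf)\,\Omega\cdot\nabla_yu-(\nabla_yf\cdot\Omega)\,\partial_tu\big]\,d\mu+O(\beta^{-1})\|\nabla u\|.$$

Here $|(\partial_tf)\Omega|\le\beta(r+Mt)t\le2\beta V_z$, and $|\nabla_yf\cdot\Omega|\le\beta|y|t\le C\beta V_z^{3/2}$. By Lemma 2(b) and density, every $u\in H^1$ satisfies

$$|\langle F,\nabla u\rangle|\le2(d+1)\|\nabla_yu\|+C\beta^{-1/2}\|\nabla u\|.$$

The choice $u=t$ gives $\bar v=o(1)$. The choice $u=u_i$, summed over $i$, gives $E\le C_d\|U\|+o(1)$. This proves (2.17) for even $d$.

*Step 5: conclusion.* Combining (2.13), (2.15) and (2.17),

$$1\le\theta^2+31C_d\,\theta+7C_d\sqrt{m/M}+o(1).$$

The third term equals $14(d^2-1)/\sqrt M$, which is less than $\frac12$. Hence $\theta\ge1/(100C_d)$ for large $\beta$, and so $\theta^2/m\ge2\cdot10^{-5}d^{-4}$. By the definition of $\theta$, some $w=e_i$ satisfies (2.12). ∎

### 2.6 Two Coupled Chains

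The obstruction concerns a single chain. Coupling replicas through a skew drift is a known device in unconstrained sampling (Ohzeki and Ichiki, 2015; Futami et al., 2020). Here the coupling must also respect the boundary of each chain. Define

$$B(x,x')=\big(\mathbf n(x)\cdot\mathbf n(x')\big)I-\mathbf n(x')\mathbf n(x)^\top,\qquad\mathbf J=A\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$

Run (1.1) on $K\times K$ with potential $f(x)+f(x')$ and field $\mathbf J$, reflecting each chain normally. Applying $B$ or $B^\top$ to a vector takes $O(d)$ operations once the two normals are known.

**Theorem 4 (Full gain in every dimension).** *For every $d\ge2$, the field $\mathbf J$ is divergence-free, has norm at most $A$, and annihilates the normals to both faces of $K\times K$. Let $(V,g)$ satisfy Assumption 3, and put $\tilde g(x,x')=\frac12(g(x)+g(x'))$. Then*

$$1+A^2-O(\beta^{-1/2})\le\frac{\sigma^2_{\tilde g,0}}{\sigma^2_{\tilde g,\mathbf J}}\le1+A^2,$$

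*where the implied constant may depend on $A$. The numerator is the variance for two independent copies of RLD.*

*Proof.* Write $\mathbf n=\nabla\rho(x)$ and $\mathbf n'=\nabla\rho(x')$. We have $Bu=(u\,\mathbf n'^\top-\mathbf n'u^\top)\mathbf n$. The matrix in parentheses is skew-symmetric and has norm at most $|u||\mathbf n'|$. Hence $|B|\le1$, $B^\top\mathbf n=0$ and $B\mathbf n'=0$. This gives the norm bound and the boundary conditions.

Symmetry of the Hessian of $\rho$ gives

$$\sum_i\partial_{x_i}B_{ij}=(\nabla^2\rho(x)\mathbf n')_j-(\nabla^2\rho(x)\mathbf n')_j=0 .$$

In the same way $\sum_j\partial_{x'_j}B_{ij}=0$, so $\nabla\cdot\mathbf J=0$.

The dynamics is thus a bounded drift perturbation of two independent copies of RLD. It has invariant law $\mu\otimes\mu$ and form $\mathcal E_{\mathbf J}$.

Apply (2.5) to the two partial averages of $u\in H^1(K\times K)$. This shows that (2.5) holds on the product for $\tilde g$, with $w$ replaced by $\tilde w=(w,w)/2$. The proofs of Theorem 1(a) and Lemma 4 then apply unchanged. Finally, $B(z,z)=P(z)$, so $\mathbf J(z,z)^2\tilde w=-A^2\tilde w$. ∎

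## 3. Examples

### 3.1 The Three-Dimensional Ball

On the unit ball, the field $J_s(x)u=s\,x\times u$ of Wang et al. (2025), with $s>0$, is (2.1) with $A=s$. Its limiting speed-up is $1+s^2$ for every pair in Assumption 3. No field of the same norm does better, even one designed for the target.

The constant comparison matrix in their experiments annihilates $(1,0,1)^\top$. Whenever the mode is orthogonal to this vector, some linear observable has $R_\infty=1$.

### 3.2 Block-Diagonal Fields

A field made of $3\times3$ cross-product blocks has rank at most $2\lfloor d/3\rfloor$. By (2.9), at least $d-1-2\lfloor d/3\rfloor$ tangential directions have $R_\infty=1$ for *every* target. At a mode with normal $e_1$ only the first block is nonzero, and at least $d-3$ directions are lost.

In dimension seven, the blocks therefore always lose two of the six directions and sometimes lose four. The field (2.1) loses none. In any dimension, the field (2.2) loses at most two.

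On the unit ball the loss can be exact for every $\beta$. Let $J(x)$ be the contraction of $x$ with a constant alternating three-form, as the block fields on the ball are. Take $z\in\partial K$ and $0\ne w\in T_z\cap\ker J(z)$, and put $f=\frac\beta2|x-2z|^2$ and $g=w\cdot x$. Then $J(x)\nabla f(x)=2\beta J(z)x$ generates rotations that fix $z$ and $w$. By uniqueness, $\phi_0$ is invariant under these rotations. Hence $\phi_J=\phi_0$, and $\sigma^2_{g,J}=\sigma^2_{g,0}$ at every amplitude.

## 4. Concluding Remarks

When the constraint is active, the gain that a skew field can guarantee across targets is determined by the topology of the boundary. The cross-product design is optimal in dimension three. Under the rule $J\mathbf n=0$, its guarantee extends to dimension seven and to no other dimension. Oblique reflection recovers the even dimensions, and a second chain recovers all of them.

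The results concern continuous time, fixed dimension and active constraints. We have not accounted for discretization error or treated interior modes. In the obstructed dimensions, Theorem 3 shows that $\limsup_{\beta\to\infty}\sup_JS_\beta(J)<1+A^2$. The constant in that theorem is not optimized, and the exact value remains open.

## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

The operator $N_T=PN|_{T_z}$ is skew-symmetric on a space of dimension $m$. Its kernel therefore has dimension congruent to $m$ modulo $2$. This settles even $d$, and there is nothing to prove for $d=3,7$.

For the remaining $d$, suppose that $N_T$ is invertible at every $z$. Then $N_T(-N_T^2)^{-1/2}$ is a continuous endomorphism of the tangent bundle of $\partial K$ with square $-I$. Radial projection from an interior point is a diffeomorphism from $\partial K$ to $S^m$, so this contradicts the Borel–Serre theorem. Thus $N_T$ has a nonzero kernel at some $z$. By parity, that kernel has dimension at least two. ∎

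### A.2 Proof of Lemma 2

(a) On $\partial K$ we have $V=V+r\rho$, and $V+r\rho$ has a critical point at $z$. Hence $H$ is the Hessian of $V|_{\partial K}$ at $z$, and $V(x')\ge c|x'-z|^2$ for $x'\in\partial K$ near $z$.

For $x\in K$ near $z$, write $x=x'-\delta\,\mathbf n(x')$ with $x'\in\partial K$ and $\delta=\operatorname{dist}(x,\partial K)$. Convexity gives

$$V(x)\ge V(x')-\delta\,\mathbf n(x')\cdot\nabla V(x')\ge V(x')+r\delta/2 .$$

This proves (a) near $z$. By convexity along segments from $z$, $V$ is bounded below by a positive constant on the rest of $K$.

(b) Convexity gives $(x-z)\cdot\mathbf n\ge0$ on $\partial K$ and $(x-z)\cdot\nabla V\ge V$ on $K$. For smooth $h\ge0$, the divergence theorem applied to $(x-z)he^{-\beta V}$ yields

$$\beta\int Vh\,d\mu\le\beta\int h\,(x-z)\cdot\nabla V\,d\mu\le d\int h\,d\mu+\int(x-z)\cdot\nabla h\,d\mu.\tag{A.1}$$

Let $a_k$ be the middle expression for $h=(\beta V)^k$. Then $a_0\le d$, $\int(\beta V)^k\,d\mu\le a_{k-1}$ and $a_k\le(d+k)a_{k-1}$. Induction proves the moment bound. The bound on $\|x-z\|$ follows from (a).

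(c) There is an absolute constant $C_0$ such that every log-concave probability measure $\mu$, with mean $\bar x$, satisfies

$$\operatorname{Var}_\mu(u)\le C_0\int|x-\bar x|^2\,d\mu\int|\nabla u|^2\,d\mu$$

(Kannan et al., 1995; Bobkov, 1999). Now use $\|x-\bar x\|\le\|x-z\|$ and (b).

(d) For smooth $u$, take $h=u^2$ in (A.1) and use (a):

$$\beta\int Vu^2\,d\mu\le d\|u\|^2+C\|\sqrt V u\|\,\|\nabla u\|.$$

Young's inequality and density finish the proof. ∎

### A.3 Proof of Lemma 3

On $\partial K$ we have $F\cdot\nabla V=F\cdot\nabla(V+r\rho)$ and $x-z=P(z)(x-z)+O(|x-z|^2)$. Since $\nabla(V+r\rho)$ vanishes at $z$ and $F$ is Lipschitz, Taylor's formula gives

$$F\cdot\nabla V=Hw\cdot(x-z)+O(|x-z|^2),\qquad x\in\partial K.\tag{A.2}$$

The function $g$ has the same expansion on $\partial K$. Hence the Lipschitz function $h=F\cdot\nabla V-g$ is $O(|x-z|^2)$ there.

For $x\in K$, let $x'$ be a nearest boundary point. Then $|x'-z|\le2|x-z|$, so

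$$|h(x)|\le|h(x')|+C|x-x'|\le C\big(|x-z|^2+\operatorname{dist}(x,\partial K)\big).$$

Lemma 2(a) gives (2.4).

For (2.5), take $F=Pw$ and assume, without loss of generality, that $\mu(u)=0$. Integration by parts gives

$$\int F\cdot\nabla u\,d\mu=\beta\operatorname{Cov}_\mu(g,u)+\int(\beta h-\nabla\cdot F)\,u\,d\mu .$$

By (2.4) and Lemma 2(b), $\|\beta h-\nabla\cdot F\|\le C$ and $\|F-w\|\le C\beta^{-1/2}$. By Lemma 2(c), $\|u\|\le C\beta^{-1/2}\|\nabla u\|$. These three bounds give (2.5). ∎

### A.4 Proof of Lemma 4

Use (2.3) with $u=\phi_0$, first for the zero field and then for $J$:

$$\|\nabla\phi_0\|^2=\mathcal E_J(\phi_J,\phi_0)=\big\langle\nabla\phi_0+\Pi(J\nabla\phi_0),\ \nabla\phi_J\big\rangle .$$

The fields $\nabla\phi_0$ and $\Pi(J\nabla\phi_0)$ are orthogonal, because $J$ is skew-symmetric. The Cauchy–Schwarz inequality therefore gives

$$\|\nabla\phi_0\|^4\le\big(\|\nabla\phi_0\|^2+\|\Pi(J\nabla\phi_0)\|^2\big)\,\|\nabla\phi_J\|^2 .$$

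This is the first inequality. The second follows from $|J|\le A$. ∎
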